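# Why Does the Policy Reward Bound Hold? A Simpler Proof for Counterfactual Incentive Allocation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Li et al. (KDD 2023) bound the true reward of an incentive policy learned from estimated probabilities of five counterfactual strata. Their proof uses double robustness, Hoeffding's inequality and a union bound. We give a proof that uses none of these. A doubly robust estimate of a binary quantity is either exact or takes values on both sides of the truth, so an estimate that is always a probability is exact. The bound therefore holds with zero penalty, almost surely, for every policy class. We also show that the bound is false if the estimates are unrestricted. Finally, we prove it assuming only the weaker range condition asserted in the original proof. That case necessarily involves a concentration inequality, for which we give a short form of the classical argument.

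**KEYWORDS:** Counterfactual strata, Doubly robust estimation, Policy learning.

## 1 INTRODUCTION

A platform that distributes incentives gains from users who buy only when incentivized, and loses on users who collect an incentive without changing their decision. Li et al. [5] describe these behaviors by five strata, estimate the probability of each, and choose the policy with the largest estimated reward. Their main guarantee, [5, Theorem 4.1], limits how far the true reward of this policy can fall below its estimate.

The only proof of that theorem known to us is the original one. It shows that the estimated reward is unbiased, applies Hoeffding's inequality to each policy, and takes a union bound. Along the way it asserts that each estimated reward lies in $[-c,1]$, where $c$ is the incentive cost. This is true when the estimated strata probabilities really are probabilities, but it does not follow from the other hypotheses.

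However, the property that justifies this assertion already gives the whole conclusion. Our contributions are as follows.

- We prove the theorem for probability-valued estimates from one algebraic identity and the fact that $0$ and $1$ are the endpoints of $[0,1]$ (Theorem 3.2). This is the simplification we claim. It removes the penalty term, independence across users, and finiteness of the policy class.
- We prove the bound, with a smaller penalty, from only the premises used in the original proof (Theorem 3.3), so no case covered by that proof is lost. This argument is self-contained, but it is a compressed classical one, and we claim no new idea for it.
- We show that the bound fails without a range condition, and that concentration cannot be avoided in Theorem 3.3 (Section 4).

## 2 PRELIMINARIES AND DISCUSSIONS

### 2.1 Problem Setup

Index the user-item pairs by $j=1,\dots,n$ and condition on their features $x_j$. We omit $j$ when discussing one pair. Let $C(t)$ and $Y(t)$ indicate collection and purchase under treatment $t\in\{0,1\}$. The stratum of a pair is

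$$S=(C(0),C(1),Y(0),Y(1))\in\{0000,\ 0011,\ 0100,\ 0101,\ 0111\}.$$

By unconfoundedness and overlap, the treatment $T$ is independent of $S$, and $e=\mathbb P(T=1)\in(0,1)$. The main text of [5] treats $S$ as random, while its appendix holds $S$ fixed. We cover both by allowing $S$ any distribution, including a point mass.

The indicators of a gain and of a wasted incentive are

$$G=Y(1)-Y(0),\qquad L=Y(0)-(1-C(1))Y(1)+\kappa\, C(1)(1-Y(1)),$$

where $\kappa=0$ for coupons and $\kappa=1$ for cash. Thus $G$ indicates stratum $0101$. The variable $L$ indicates $0111$ for coupons, and $0111$ or $0100$ for cash. With cost $0<c<1$, the true reward of the pair is $r=\mathbb E[G-cL]$.

### 2.2 Counterfactual Estimators

Write each $Z\in\{G,L\}$ as $Z=A-B$, with $B=Y(0)$ for $G$ and $B=-Y(0)$ for $L$. Then $A$ depends only on $(C(1),Y(1))$. Let $a,b$ be the imputed values of $A,B$, and let $\hat e\in(0,1)$ be the learned propensity. As in the proofs of [5], these are given, nonrandom numbers. The CF-DR estimator of [5] is $\hat Z=\hat Z(T)$, where

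$$\hat Z(t)=a-b+\frac{t(A-a)}{\hat e}-\frac{(1-t)(B-b)}{1-\hat e}.\tag{1}$$

The CF-IPS estimator is the case $a=b=0$. The estimated reward is $\hat r=\hat G-c\hat L$.

The propensities are *accurate* if $\hat e=e$ for every pair. The imputations are *accurate* if $a=\mathbb EA$ and $b=\mathbb EB$ for every pair and both choices of $Z$. With accurate imputations, the regression estimator CF-OR, namely $a-b$, equals $\mathbb EZ$ and leaves nothing to prove. We therefore work with (1).

### 2.3 Policy Reward Lower Bound

For a policy $\pi$, put $\pi_j=\pi(x_j)\in[0,1]$ and

$$R(\pi)=\frac1n\sum_j\pi_jr_j,\qquad \hat R(\pi)=\frac1n\sum_j\pi_j\hat r_j.$$

Let $\pi^\dagger$ maximize $\hat R$ over the members of a fixed finite class $\Pi$ that satisfy a budget $\frac1n\sum_j\pi_j\le\epsilon$. Theorem 4.1 of [5] concerns the policy learned "using estimated strata probabilities". It states that if the imputations or the propensities are accurate, then with probability at least $1-\eta$,

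$$R(\pi^\dagger)\ \ge\ \hat R(\pi^\dagger)-\sqrt{\frac{\log(2|\Pi|/\eta)}{2n^2}\,\max_{\pi\in\Pi}\sum_j\pi_j^2(1+c_j)^2}.\tag{2}$$

If the five estimated strata probabilities form a probability vector, then

$$\hat G_j,\ \hat L_j\in[0,1]\quad\text{almost surely, for every }j.\tag{P}$$

This implies the range assertion in the original proof:

$$\hat r_j\in[-c_j,1]\quad\text{almost surely, for every }j.\tag{R}$$

That proof also uses independence across pairs. Since [5] does not list a range condition as a separate hypothesis, we settle each reading in Table 1.

**Table 1: The three readings of the reward bound.**

| Condition on the estimates | Status of (2) | Result |
|---|---|---|
| They are probabilities, (P) | True, with zero penalty | Theorem 3.2 |
| Only the reward range, (R) | True, with a smaller penalty | Theorem 3.3 |
| None | False | Proposition 4.1 |

## 3 PROPOSED METHODS

### 3.1 An Error Identity

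We first express the estimation error as a product. All proofs are in Appendix A.

**Lemma 3.1 (Error of CF-DR Estimator).** *For $t\in\{0,1\}$,*

$$\hat Z(t)=Z+(t-\hat e)\,d_Z,\qquad\text{where}\quad d_Z=\frac{A-a}{\hat e}+\frac{B-b}{1-\hat e}.\tag{3}$$

Since $T$ is independent of $d_Z$, the bias is $(e-\hat e)\mathbb E d_Z$, which vanishes under either accuracy condition. For a fixed stratum, the absolute bias is $|(e-\hat e)d_Z|$ and the variance is $e(1-e)d_Z^2$. Taking $Z=L$ and $\kappa=0$ recovers Theorem 3.1, Corollary 3.2 and Theorem 3.3 of [5]. The next theorem needs only the identity itself.

### 3.2 The Reward Bound without Concentration

The factor $t-\hat e$ changes sign between $t=0$ and $t=1$. A nonzero error in one direction therefore forces an error in the other, and there is no room for both at an endpoint of $[0,1]$.

**Theorem 3.2 (Exact Policy Reward).** *Under (P), almost surely $\hat R(\pi)=R(\pi)$ for all policies $\pi$ simultaneously. In particular, (2) holds for every $\eta\in(0,1)$.*

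The theorem does not assume accuracy or independence across pairs. It also shows how restrictive (P) is: a CF-DR estimate that has any noise must sometimes leave $[0,1]$.

In the appendix of [5], accurate imputation means $a=A$ and $b=B$. Then $d_Z=0$, so (P) holds automatically in that case.

### 3.3 Estimates That Are Not Probabilities

For estimates that may leave $[0,1]$, we have the following bound.

**Theorem 3.3 (Policy Reward Lower Bound).** *Suppose that the pairs $(S_j,T_j)$ are independent, that the imputations or the propensities are accurate, and that each $\hat r_j$ lies almost surely in a fixed interval of length $w_j$. For finite $\Pi$ and $\eta\in(0,1)$, with probability at least $1-\eta$,*

$$R(\pi)\ \ge\ \hat R(\pi)-\sqrt{\frac{\log(|\Pi|/\eta)}{2n^2}\sum_j\pi_j^2w_j^2}\qquad\text{for all }\pi\in\Pi.\tag{4}$$

Under (R), taking $w_j=1+c_j$ and $\pi=\pi^\dagger$ gives (2).

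The theorem also supplies a valid bound when (R) fails. For fixed strata, (3) always permits $w=|d_G-c\,d_L|$. For coupons with outcome regressions in $[0,1]$, we have $|A-a|\le1$ and $|B-b|\le1$. With fixed strata one may then use the observable widths

$$w_j=\frac{1+c_j}{\hat e_j(1-\hat e_j)}.$$

## 4 IN-DEPTH ANALYSIS

A range condition is needed even when treatment is assigned by a known fair coin.

**Proposition 4.1 (Failure without a Range Condition).** *For each $c\in(0,1)$ and both incentive types, there are instances with independent treatments, $\hat e_j=e_j=1/2$, $|\Pi|=2$ and $\eta=0.05$ in which (2) fails with probability $1/2$ for $n=1$, and with probability above $0.22$ for all large $n$. If $\hat G_j$ and $\hat L_j$ are clipped to $[0,1]$ in these instances, the failure probability tends to $1$.*

Clipped estimates no longer have the form (1), so this is consistent with Theorem 3.2.

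Next, any proof of (2) under (R) alone must also prove Hoeffding's inequality for random signs, with its optimal exponent.

**Proposition 4.2 (Necessity of Concentration).** *Let $\sigma_j$ be independent uniform signs. The validity of (2) under (R), independence and accurate propensities implies that, for all nonzero $\pi\in[0,1]^n$ and all $t>0$,*

$$\mathbb P\Big(\sum_j\pi_j\sigma_j>t\Big)\le2\exp\Big(-\frac{t^2}{2\sum_j\pi_j^2}\Big).$$

## 5 RELATED WORK

We discuss two lines of earlier work.

**Propensity-Based Learning Bounds.** The model, the estimators and the bound (2) are due to Li et al. [5], and the form (1) goes back to Robins et al. [6]. Hoeffding's inequality [3] with a union bound was used for recommendation by Schnabel et al. [8], and for doubly robust estimators by Wang et al. [10]. Their bounds retain inverse propensity factors, as does Freidling's confidence interval [2, Proposition 3.5]. The observable widths in Section 3.3 are of the same kind. The factorization (3) is familiar in design-based inference, for example from Wu and Gagnon-Bartsch [11]. Our proof of Theorem 3.3 is the second-derivative proof of Hoeffding's lemma [1, Lemma 2.2], written without a change of measure.

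**Range-Preserving Estimation.** Hoeffding [4] studied the conflict between unbiasedness and staying within the parameter range, and Robins et al. [7] discuss it for weighted and doubly robust estimators. The principle that a range-preserving unbiased estimator is exact at an extreme point is also known; see Somekh-Baruch et al. [9, proof of Lemma 1 in the arXiv version]. Theorem 3.2 applies a two-point form of this principle. Our contribution is the observation that it replaces the entire probabilistic proof of the reward bound under (P).

## 6 CONCLUSION

When CF-DR estimates are probabilities, the policy reward bound holds because the estimated and true rewards coincide. When only the reward range is controlled, the bound holds by a short classical argument and contains a concentration inequality as a special case. With no range condition it is false, and the widths $1+c_j$ must be replaced as in Theorem 3.3. Like the original proofs, these results treat the fitted models as given. They do not address models trained on the evaluation data.

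## A PROOF

**Lemma 3.1 (Error of CF-DR Estimator).**

*Proof.* Subtracting $Z=A-B$ from (1) gives

$$\hat Z(t)-Z=(A-a)\Big(\frac t{\hat e}-1\Big)+(B-b)\Big(1-\frac{1-t}{1-\hat e}\Big)=(t-\hat e)\,d_Z.\qquad\square$$

**Theorem 3.2 (Exact Policy Reward).**

*Proof.* Fix a pair, a stratum of positive probability, and $Z\in\{G,L\}$. Both treatments have positive probability in this stratum, so (P) and (3) place both $Z-\hat e\,d_Z$ and $Z+(1-\hat e)d_Z$ in $[0,1]$. If $d_Z\ne0$, then $Z$ lies strictly between these two numbers, which is impossible for $Z\in\{0,1\}$. Hence $\hat Z(0)=\hat Z(1)=Z$. For fixed strata this gives $\hat r=r$, as required.

For random strata, it remains to show that $Z=\mathbb EZ$. By (1), $G=\hat G(0)$ is a constant minus $Y(0)/(1-\hat e)$. If $Y(0)$ took both values with positive probability, two values of $G$ would differ by $1/(1-\hat e)>1$. So $Y(0)$ is almost surely constant. So is $Z=\hat Z(0)$, which depends only on $Y(0)$.

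Thus almost surely $\hat r_j=r_j$ for every $j$, and $\hat R=R$. $\square$

**Theorem 3.3 (Policy Reward Lower Bound).**

*Proof.* By (3) and accuracy, $\mathbb E\hat r_j=r_j$. Fix $\pi$, and put $\Delta=n(\hat R(\pi)-R(\pi))$ and $V=\sum_j\pi_j^2w_j^2$. If $V=0$ then $\Delta=0$ almost surely, so assume $V>0$.

Let $m_j$ be the midpoint of the $j$th interval, $U_j=\pi_j(\hat r_j-m_j)$, and $M_j(\lambda)=\mathbb E\exp(\lambda U_j)$. This expectation is a finite sum, and $U_j^2\le\pi_j^2w_j^2/4$ gives $M_j''\le(\pi_j^2w_j^2/4)M_j$. By independence,

$$K(\lambda):=\log\mathbb E\exp(\lambda\Delta)=\sum_j\big(\log M_j(\lambda)-\lambda\,\mathbb EU_j\big).$$

Therefore $K(0)=K'(0)=0$ and

$$K''=\sum_j\Big(\frac{M_j''}{M_j}-\Big(\frac{M_j'}{M_j}\Big)^2\Big)\le\frac V4,$$

so $K(\lambda)\le\lambda^2V/8$. For $t>0$, Markov's inequality with $\lambda=4t/V$ gives

$$\mathbb P(\Delta>t)\le\exp(K(\lambda)-\lambda t)\le\exp(-2t^2/V).$$

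At $t=\sqrt{V\log(|\Pi|/\eta)/2}$, the right side is $\eta/|\Pi|$. Summing over $\Pi$ proves (4). $\square$

**Proposition 4.1 (Failure without a Range Condition).**

*Proof.* Put every pair in stratum $0011$, with cost $c$ and zero imputations. Let $\Pi$ consist of the constant policies $0$ and $1$, and let $\epsilon=1$. Then $G=L=0$, so $R\equiv0$. Also $d_G=4$ and $d_L=-4$. With $\sigma_j=2T_j-1$, identity (3) gives $\hat G_j=2\sigma_j$ and $\hat L_j=-2\sigma_j$. Hence

$$\hat R(\pi^\dagger)=\frac{2(1+c)}n\max\Big\{0,\sum_j\sigma_j\Big\}.$$

The penalty in (2) is $(1+c)\sqrt{\log(80)/(2n)}$, so (2) fails exactly when

$$n^{-1/2}\sum_j\sigma_j>\sqrt{\log(80)/8}=0.740\ldots$$

For $n=1$ this has probability $1/2$. By the central limit theorem, its probability tends to $1-\Phi(0.740\ldots)>0.22$, where $\Phi$ is the standard normal distribution function.

After clipping, the estimates are $T_j$ and $1-T_j$. By the law of large numbers, $\hat R(\pi^\dagger)$ tends in probability to $(1-c)/2>0$. The penalty tends to zero and $R\equiv0$, so the failure probability tends to $1$. $\square$

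**Proposition 4.2 (Necessity of Concentration).**

*Proof.* Take pairs with distinct features, all in stratum $0000$, with cost $c$ and independent treatments with $\hat e_j=e_j=1/2$. Impute $c$ for $Y(1)$, and set the other imputations in (1) to zero. With $\sigma_j=1-2T_j$, identity (3) gives $\hat G_j=c\sigma_j$ and $\hat L_j=0$. Thus (R) holds and $R\equiv0$. For $\Pi=\{\pi\}$ and $\epsilon=1$, the bound (2) reads

$$\mathbb P\Bigg(\sum_j\pi_j\sigma_j>\frac{1+c}{c}\sqrt{\frac{\log(2/\eta)}2\sum_j\pi_j^2}\Bigg)\le\eta.$$

Take $\eta=2\exp\big(-t^2/(2\sum_j\pi_j^2)\big)$; the claim is trivial if this is at least $1$. As $c\uparrow1$, the threshold decreases to $t$, and the claim follows. $\square$
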